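# Linear Subdivision Can Destroy Collapsibility in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Hudson asked whether a simplicial collapse survives every linear subdivision. The answer is known to be positive up to dimension three. We show that it is negative in dimension four: there is a subdivision of the 4-simplex that does not collapse onto the union of four of the five facets, and there is a collapsible 4-dimensional complex with a non-collapsible subdivision.

The proof starts from the directed cycles in unique sink orientations of complete fans. For every d ≥ 4, we construct complete simplicial fans in ℝ^d on which every acyclic matching has arbitrarily many critical edges. In particular, all unique sink orientations of these fans are cyclic. The bound d ≥ 4 is best possible.

## 1 Introduction

A face of a simplicial complex is *free* if it is properly contained in exactly one other face. An *elementary collapse* removes these two faces. A complex *collapses* onto a subcomplex if elementary collapses lead from one to the other, and it is *collapsible* if it collapses onto a vertex. For example, a simplex collapses onto a *horn*, the union of all its facets but one.

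Collapses are among the basic operations of piecewise linear topology, and Whitehead showed that they are compatible with stellar subdivisions [20]. Hudson asked in 1969 about arbitrary linear subdivisions [13, p. 44]:

*If C collapses onto C′, does every subdivision of C collapse onto the induced subdivision of C′?*

Chillingworth proved this for complexes of dimension at most three [7]. Adiprasito and Benedetti proved it in all dimensions, provided that one further barycentric subdivision is allowed [1]. They list Hudson's problem together with the related conjectures of Lickorish and Goodrick [14, Problem 5.5].

Our approach comes from orientations of fans. A generic vector q orients the dual graph of a complete simplicial fan: every hyperplane is crossed towards the side containing q. Kleinschmidt and Onn showed that this yields what they call an exact signing [15]. In the language of Gärtner, Morris and Rüst [11], it is a *unique sink orientation* (USO): for every cone of the fan, the full-dimensional cones containing it induce a subgraph with exactly one sink. The latter authors obtained such fans from linear complementarity problems. They showed that the Holt-Klee condition holds for these orientations, even though directed cycles may occur.

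Acyclic USO correspond to shellings [12, 15]. Every USO pairs off almost all faces of the fan, and in the acyclic case this pairing describes a collapse. It is therefore natural to ask whether cycles can always be avoided by choosing another orientation, or at least another pairing.

The classical obstruction to collapsibility is a complicated knot with few edges. It goes back to Bing [4] and was developed in [3, 16, 17]; see [2] for a recent use of knots in the study of shellability. It does not directly apply here, since a complicated knot needs many straight edges. We replace the knot with a dense graph, in which many linked pieces share few vertices.

### 1.1 Statement of Results

#### 1.1.1 Hudson's Problem

Our main result is that the answer to Hudson's question is negative in dimension four. Theorem 5.4 gives a subdivision of the 4-simplex that does not collapse onto a horn, and Corollary 5.5 extends this to the d-simplex for all d ≥ 4. Theorem 5.6 gives a 4-dimensional cone with a non-collapsible subdivision. Together with Chillingworth's theorem, this settles the problem in every dimension. It also shows that the barycentric subdivision in the positive answer of [1] cannot be omitted.

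The cone of Theorem 5.6 is not a manifold. We do not decide whether our subdivision of the 4-simplex collapses onto a vertex, so the results do not settle Lickorish's conjecture that all subdivisions of a simplex do.

#### 1.1.2 Complete Fans

For all d ≥ 4 and m ≥ 1, Theorem 4.1 provides a complete simplicial fan in ℝ^d on which every acyclic matching has at least m critical edges. There are also such fans for which every USO keeps a directed cycle after the deletion of any m vertices (Corollary 4.2). For d ≤ 3, all complete simplicial fans are shellable, because all triangulated spheres of dimension at most two are.

For d = 4, we obtain a geodesic triangulation of the 3-sphere that is not collapsible after the removal of any facet. By [3], it is neither locally constructible, nor constructible, nor shellable. In contrast, every triangulation of a convex 3-polytope is collapsible [7].

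#### 1.1.3 The Method

We weave six bands around the origin, so that they carry a cohomology class with twisted coefficients. Then we arrange M^12 copies of this configuration on only O(M^11) rays. In an acyclic matching, each ray can account for at most one class, and this proves the result on fans.

Intersecting the fan with a 4-simplex creates many new interior edges, which could account for the remaining classes. We prevent this by prescribing the entire star of each such edge.

## 2 Basics

All complexes are finite and geometric, and all subdivisions are linear and simplicial. We write |K| for the underlying space of a complex or fan K. Fans are pointed. We identify a fan with its trace on the unit sphere where convenient, so that rays become vertices and 2-dimensional cones become edges.

**Definition 2.1** A *matching* on a complex is a set of disjoint pairs (σ, τ) of nonempty faces, where σ is a facet of τ. Unmatched faces are *critical*. The matching is *acyclic* if there are no distinct pairs (σ₁, τ₁), …, (σ_r, τ_r), r ≥ 2, such that σ_{i+1} is a facet of τ_i for all i modulo r.

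If K collapses onto B, the removed pairs form an acyclic matching that covers exactly the faces outside B [6, 9].

### 2.1 A Twisted Morse Inequality

Let 𝔽 be the field with seven elements. A *local system* is a locally constant sheaf of 1-dimensional 𝔽-vector spaces, and H_c^k denotes cohomology with compact supports. We use the following standard facts [5].

- Classes can be restricted to closed subsets and extended by zero from open subsets, and the two operations commute.
- There is a natural isomorphism H_c^{k+1}(X × ℝ) ≅ H_c^k(X).
- Let G be a subcomplex of K and V a local system on |K| ∖ |G|. Then H_c^*(|K| ∖ |G|; V) is computed by a cochain complex with one generator for each face outside G. The coboundary coefficient of σ and τ is nonzero exactly if σ is a facet of τ.

The next lemma is a cohomological form of the knot argument in [3, 4, 16, 17].

**Lemma 2.2** *Let G be a subcomplex of K, and let V be a local system on U = |K| ∖ |G|. For every acyclic matching on K, the dimension of H_c^k(U; V) is at most the number of k-faces outside G that are critical or matched with a (k−1)-face of G.*

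*Proof* Let n_k be the number of k-faces outside G. Let r_k be the number of pairs (σ, τ) with dim σ = k and both faces outside G. By acyclicity, these pairs can be ordered so that they index a triangular submatrix of the coboundary δ^k with nonzero diagonal. Hence δ^k has rank at least r_k, and

dim H_c^k(U; V) ≤ n_k − r_k − r_{k−1}.

The right-hand side counts the k-faces outside G that are critical or have their partner in G. Since G is a subcomplex, such a partner has dimension k − 1. □

### 2.2 Completions

The following theorem is due to Rohrer [18], building on work of Ewald and Ishida [8].

**Theorem 2.3** *Every simplicial fan in ℝ^d is a subfan of a complete simplicial fan.*

**Corollary 2.4** *Every simplicial complex H contained in a simplex Δ is a subcomplex of a subdivision of Δ.*

*Proof* We triangulate the faces F of Δ in order of increasing dimension. Suppose that ∂F has been triangulated, using all simplices of H that lie in ∂F. This triangulation and the simplices of H in F together form a simplicial complex.

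Place F in an affine hyperplane of ℝ^{dim F+1} that misses the origin, take the cones over this complex, and apply Theorem 2.3. The boundary of the cone over F is a subfan of the completion. The cones of the completion inside it therefore yield the required triangulation of F. □

## 3 Woven Fans

### 3.1 Six Sectors

We index the coordinates of p ∈ ℝ³ modulo 3. For i ∈ {1, 2, 3} and s ∈ {±1}, define the *sector*

Q_{i,s} := { p ∈ ℝ³ | p_{i+2} = 2s·p_{i+1}, |p_{i+1}| ≤ 3s·p_i }.

This is a 2-dimensional pointed cone. Its *width* at p is κ(p) := s·p_i, and its *ends* are its two extreme generators of width 1. Let E be the set of all twelve ends.

The two rays |p_{i+1}| = 2κ(p) cut Q_{i,s} into a *middle piece* and two *outer pieces*. The middle piece gets the *color* 2^i ∈ 𝔽, which is well-defined because 2³ = 1 in 𝔽. The outer pieces get color 0.

**Lemma 3.1**

(i) *Every end lies in the plane of exactly one sector, and Q_{i,1} ∩ Q_{i,−1} = {0}.*

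(ii) *The sectors Q_{i,s} and Q_{i+1,s′} cross in a ray that lies in no third sector. On this ray, the first is four times as wide as the second.*

(iii) *This ray is interior to the middle piece of the wide sector, and it separates two pieces of the narrow one. If c and a, a′ are the respective colors, then*

a + a′ = 2c.  (1)

*Every ray that separates two pieces of a sector arises in this way.*

*Proof* At an end of Q_{i,s}, the absolute values of (p_i, p_{i+1}, p_{i+2}) are (1, 3, 6). This excludes the other five planes. The sign of p_i distinguishes the nonzero points of Q_{i,1} from those of Q_{i,−1}.

The sectors in (ii) meet in the ray through (p_i, p_{i+1}, p_{i+2}) = (4s, s′, 2ss′), where their widths are 4 and 1. This point violates |p_{i+1}| = 2|p_i|, so it is in no sector of index i + 2. It satisfies |p_{i+1}| = κ/4 in the wide sector and |p_{i+2}| = 2κ in the narrow one. The two choices of s give both separating rays of Q_{i+1,s′}. Finally, 0 + 2^{i+1} = 2·2^i. □

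Equation (1) is Fox's coloring rule for knot diagrams [10]. On the 2-sphere, the middle pieces form six arcs, each of which begins and ends on another arc. Related systems of arcs are studied by Viglietta [19].

### 3.2 Many Copies on Few Rays

Fix d ≥ 4, a unit vector e ∈ ℝ^{d−3}, and a simplex D ⊂ ℝ^{d−3} with 0 in its interior. For d = 4, we take D = [−1, 1]. The *wall* over a sector Q is the (d−1)-dimensional cone

W_Q := { (p, h) ∈ ℝ³ × ℝ^{d−3} | p ∈ Q, h ∈ κ(p)D }.

It inherits pieces and colors from Q. Over each end v of Q, it has a facet F_v, the cone spanned by {v} × D.

By Lemma 3.1, two crossing walls intersect in the full cross-section of the narrow one. Except for the origin, this cross-section lies in the relative interior of the wide one. In particular, the boundaries of distinct walls meet only in 0.

For v ∈ E, let L_v : ℝ³ → ℝ³ × ℝe be a linear map with L_v v = 0. Given ε > 0, an integer M ≥ 1 and an index α ∈ {1, …, M}^E, define

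g_α(p, h) := (p, εh) + Σ_{v∈E} α_v L_v p.

The six walls g_α W_Q form *copy α*. Note that the restriction of g_α to F_v does not depend on α_v.

Consider indices α ≠ β and sectors Q, Q′. We call this choice *exceptional* if Q = Q′, and α and β differ in just one coordinate v, where v is an end of Q.

**Lemma 3.2** *For every M, there are arbitrarily small maps L_v and ε > 0 such that all g_α are invertible and, for α ≠ β,*

*g_α W_Q ∩ g_β W_{Q′} = g_α F_v in the exceptional case, and g_α W_Q ∩ g_β W_{Q′} = {0} otherwise.*

*Proof* Write G_α p := g_α(p, 0) ∈ ℝ³ × ℝe ≅ ℝ⁴. Let π be the projection to ℝ³, and let Π, Π′ be the planes of Q, Q′. We first choose the L_v such that

(a) all maps πG_α are invertible;

(b) in every non-exceptional case, (p, p′) ↦ G_α p − G_β p′ is injective on Π × Π′;

(c) in every exceptional case, πG_α Π ≠ πG_β Π.

Each condition is guaranteed by the nonvanishing of a determinant, which is a polynomial on the vector space of all admissible families (L_v). It suffices to show that none of these polynomials is identically zero. In the following witnesses, all maps that are not mentioned are zero. For (a), all maps are zero.

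For (b) with Q ≠ Q′, choose v with α_v ≠ β_v. By Lemma 3.1(i), v is not on the line Π ∩ Π′. Take a linear form b that vanishes on v but not on this line, and set L_v p = (0, b(p)e). Then G_α p = G_β p′ forces p = p′ and b(p) = 0, so p = p′ = 0.

For (b) with Q = Q′, let x, y be the ends of Q, and complete them to a basis x, y, u₁, u₂ of ℝ⁴. If α and β differ at some v ∉ {x, y}, then v ∉ Π, and we can set L_v x = u₁ and L_v y = u₂. Otherwise they differ at both x and y, and we set L_y x = u₁ and L_x y = u₂. In either case, G_α x, G_α y, G_β x, G_β y are linearly independent.

For (c), let v = x, and set L_x y = (u, 0) with u ∉ Π. Then πG_α x, πG_α y, πG_β y are linearly independent.

Now fix small maps L_v satisfying (a)–(c). Suppose that g_α(p, h) = g_β(p′, h′), with (p, h) ∈ W_Q and (p′, h′) ∈ W_{Q′}. Then

‖G_α p − G_β p′‖ = ε‖h − h′‖ ≤ εC(‖p‖ + ‖p′‖),

where C depends only on D. In a non-exceptional case, (b) forces p = p′ = 0 once ε is small enough.

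In an exceptional case, πG_α p lies in both planes of (c). These meet in the line through πG_α v. Hence p is a multiple of v, and (p, h) ∈ F_v. Conversely, g_α and g_β agree on F_v. □

From now on, the *walls* are the cones g_α W_Q. By the lemma, their proper faces form a fan Σ, which we call a *woven fan*. The number N of copies and the number ρ of rays satisfy

N = M^12,  ρ ≤ 12(d − 2)M^11.  (2)

Indeed, every ray belongs to a facet g_α F_v. Such a facet has d − 2 rays and does not depend on α_v. Thus N − ρ becomes arbitrarily large with M.

### 3.3 One Class for Each Copy

Let S be the unit sphere of ℝ^d, and set Y := S ∩ |Σ| and X := S ∖ Y.

**Lemma 3.3** *There are a local system V on X and N pairwise disjoint open arcs γ_α, closed as subsets of X, such that the restriction map*

H_c^1(X; V) → ⊕_α H_c^1(γ_α; V) ≅ 𝔽^N

*is surjective. The arcs can be chosen arbitrarily close to the walls.*

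*Proof* Call a coloring of the pieces of all walls *admissible* if each copy is either colored as in Sect. 3.1, or entirely with 0. For an admissible coloring, we define a sheaf A on X. Its sections over an open set O are the locally constant 𝔽-valued functions on the complement of the walls in O that obey the following rule:

*Near a point on exactly one wall, the values on the two sides add up to twice the color at that point.*

A point of X lies on at most two walls, and in their relative interiors. Near a point on at most one wall, there are exactly three choices to describe: no wall, or either side of one wall. In each of these regions, a section can take any value in 𝔽, and this value determines the section nearby.

Near a point on two walls, there are four quadrants. Going once around them, we cross pieces of colors a, c, a′, c. This transforms a value ξ into ξ + 4c − 2a − 2a′, which is ξ by (1). So again any value in one quadrant extends to a unique local section.

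For the zero coloring, we therefore obtain a local system V. For any admissible coloring, A is a V-torsor: it has local sections, and any two of them differ by a section of V.

*Claim.* A has a distinguished section outside a compact subset of X.

We specify it near each q ∈ Y.

- If q lies on only one wall, we take the constant function whose value is the color at q.
- If q lies on walls of different copies, it lies in a shared facet g_α F_v. All walls through q have color 0 there, and we take the constant 0.
- Otherwise, q lies on the boundary of a narrow wall and in the relative interior of a wide one. On each side of the wide wall, we take the color that the narrow wall has on that side. This is a section by (1).

The section specified near q agrees with those specified at all nearby points of Y. These germs therefore define a section on the intersection of X with a neighborhood of Y, which proves the claim.

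Cover the rest of X by finitely many relatively compact open sets, and choose sections of A on them. The differences between all our sections form a compactly supported Čech cocycle, and hence a class in H_c^1(X; V). Consider an arc that avoids the walls and has both endpoints in Y. Up to sign, the class restricts on this arc to the difference between the values of the distinguished section at its two ends.

To construct the arcs, fix a point p₀ ≠ 0 on a crossing ray of two sectors, and a vertex h₀ of D. Choose p in the adjacent outer piece of the narrow sector and p′ in the middle piece of the wide sector, both close to p₀ but not on the ray. Let κ and κ′ be the respective widths at p and p′. We define γ_α as the radial projection of the open segment from g_α(p, κh₀) to g_α(p′, κ′h₀).

Both endpoints lie in |Σ|. The open segment from p to p′ misses all sectors, so γ_α avoids the walls of copy α. As p and p′ approach p₀, the arc approaches a compact part of the wide wall that is disjoint from all other copies. We may thus assume that the arcs avoid all walls and each other.

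Finally, color copy α as in Sect. 3.1 and all other copies with 0. The distinguished section has value 0 at one end of γ_α and a nonzero value at the other. For β ≠ α, it has value 0 at both ends of γ_β. The N classes obtained in this way restrict to a basis of 𝔽^N. □

## 4 Complete Fans

**Theorem 4.1** *For all d ≥ 4 and m ≥ 1, there is a complete simplicial fan in ℝ^d such that every acyclic matching on the associated triangulated sphere has at least m critical edges.*

*Proof* Take a woven fan Σ with N − ρ ≥ m. Triangulate it without new rays, for example by pulling, and complete the result by Theorem 2.3. The resulting sphere has a subcomplex with ρ vertices and underlying space Y. By Lemmas 2.2 and 3.3, at least N edges are critical or matched with one of these ρ vertices. □

**Corollary 4.2** *For all d ≥ 4 and m ≥ 0, there is a complete simplicial fan in ℝ^d such that every USO of its dual graph contains a directed cycle, even after the deletion of any m vertices of that graph.*

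*Proof* Take a fan that requires more than 2^d·m critical edges, and view it as a triangulated sphere. Suppose that some USO becomes acyclic when m facets are deleted from the dual graph.

For a face σ, let s(σ) be the sink among the facets containing σ. For a facet F, let R(F) be the set of vertices v ∈ F such that the arc across F ∖ {v} leaves F. Then s(σ) = F if and only if R(F) ⊆ σ ⊆ F, so these intervals partition the faces.

Whenever R(F) ≠ F, choose v_F ∈ F ∖ R(F), and pair each σ ∌ v_F in this interval with σ ∪ {v_F}. This matches all edges. Now discard the pairs whose smaller member is empty or lies in a deleted facet. At most 2^d·m edges become critical.

We show that the remaining matching is acyclic, which is a contradiction. Suppose that pairs (σ_i, τ_i) form a cycle. No facet containing σ_{i+1} was deleted, so these facets induce an acyclic graph. It contains a directed path from s(τ_i) = s(σ_i) to its unique sink s(σ_{i+1}).

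These paths form a closed walk in an acyclic graph, so all s(σ_i) equal one facet F. But then σ_{i+1} = τ_i ∖ {v_F} = σ_i, and the pairs are not distinct. □

## 5 Hudson's Problem

In this section, d = 4. The woven fan Σ is then 2-dimensional. Each wall contributes two *short* cones g_α F_v and two *long* cones, which are the images of {(p, ±κ(p)) | p ∈ Q}.

### 5.1 The Simplex

For the four vectors u ∈ {±1}³ with u₁u₂u₃ = 1, set ℓ_u(p, h) := ⟨u, p⟩ + h. The five inequalities

ℓ_u(p, h) ≤ 1,  −h ≤ 1

define a 4-simplex Δ with the origin in its interior. Let B be the horn formed by the four facets ℓ_u = 1.

**Lemma 5.1** *If the L_v and ε are small enough, the following hold.*

(i) *All rays sufficiently close to the walls leave Δ through B.*

(ii) *A short cone meets Δ in a triangle whose side opposite to 0 lies in B.*

(iii) *A long cone meets Δ in a quadrilateral with consecutive vertices 0, x, a, y. Here x and y lie in the relative interiors of two different facets of B, and a lies in the relative interior of the triangle common to these facets.*

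*Proof* A ray leaves Δ through those facets whose linear forms are largest on it. Write a point of Q_{i,s} as (p_i, p_{i+1}, p_{i+2}) = (sκ, t, 2st), where |t| ≤ 3κ. At (p, 0), the five forms take the values

κ + 3t,  κ − 3t,  −κ + t,  −κ − t,  0.

For p ≠ 0, the maximum of the first two strictly exceeds the other three. The difference of the first two has strictly opposite signs at the two ends of the sector. By compactness, these strict inequalities persist under small perturbations, and all three statements follow. □

We fix such a woven fan, and arcs γ_α whose rays leave Δ through B. In the situation of (iii), we call the diagonal [x, y] a *chord*.

Dividing the quadrilaterals along their chords triangulates |Σ| ∩ Δ with only ρ edges at the origin. However, there are 12N chords, which is too many for a direct application of Lemma 2.2. The next step removes them from the count.

### 5.2 Enclosing the Chords

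Consider a quadrilateral 0, x, a, y. In the 2-face of Δ that contains a, choose a small triangle w₁w₂w₃ with a in its relative interior. The tetrahedron T := conv(0, w₁, w₂, w₃) spans a hyperplane that separates x from y. The chord crosses this hyperplane strictly between 0 and a, and thus in the relative interior of T.

We call the bipyramid conv(T ∪ {x, y}) a *spindle*. To triangulate it, subdivide the face w₁w₂w₃ of T into three triangles at a, and join the chord with the resulting six triangles of ∂T. The relative interior of the chord lies in the interior of the spindle.

**Lemma 5.2** *If the triangles w₁w₂w₃ are small enough, the triangulated spindles and the triangles of Lemma 5.1(ii) form a simplicial complex.*

*Proof* As w₁, w₂, w₃ approach a, the cone spanned by the spindle approaches the long cone. So if two 2-dimensional cones of Σ meet only in 0, the corresponding spindles or triangles eventually meet only in 0 as well.

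Otherwise, the two cones share a ray, say through x ∈ ∂Δ. They project to distinct rays in ℝ⁴/ℝx. The projection of each spindle lies in an arbitrarily narrow pointed cone around its ray, and only its edge [0, x] is mapped to zero. Hence the two sets meet exactly in their common edge [0, x]. □

By Corollary 2.4, this complex extends to a subdivision K of Δ. In K, a chord [x, y] lies in exactly five triangles:

xy0, xya, xyw₁, xyw₂, xyw₃.

Let G be the subcomplex generated by these triangles, for all chords, and by the triangles of Lemma 5.1(ii). Then |G| contains |Σ| ∩ Δ, and G has the following two properties.

(G1) Every edge of G lies in B, or is a chord, or is one of ρ edges at the origin.

(G2) Every triangle of K that contains a chord belongs to G.

We pull back the local system V of Lemma 3.3 to Δ ∖ |Σ| by radial projection.

**Lemma 5.3** *Let B′ = B or B′ = ∂Δ, and set U := Δ ∖ (|G| ∪ B′). Then dim H_c²(U; V) ≥ N.*

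*Proof* Choose an open ball around 0 that lies in the interior of Δ and misses all triangles xyw_k. Let U₀ be the complement of |Σ| in this ball, and let U₁ := Δ ∖ (|Σ| ∪ B′). We have open inclusions U₀ ⊆ U ⊆ U₁.

Let Z be the set of points of U₁ on rays through the arcs γ_α. This set is closed in U₁. Since the rays leave Δ through B, it is a disjoint union of N open discs γ_α × (0, 1). With coefficients in V, the composition

H_c²(U₀) → H_c²(U) → H_c²(U₁) → H_c²(Z) ≅ 𝔽^N  (3)

equals the composition

H_c²(U₀) → H_c²(Z ∩ U₀) → H_c²(Z).

As U₀ ≅ X × ℝ, the first of these two maps is the surjection of Lemma 3.3. The second is an isomorphism, since it extends classes from a smaller open disc to a larger one. So (3) is surjective, and it factors through H_c²(U). □

### 5.3 The Counterexamples

**Theorem 5.4** *For every m ≥ 1, there is a subdivision K of the 4-simplex Δ with the following property. For B′ = B and for B′ = ∂Δ, every acyclic matching on the faces of K outside B′ leaves at least m triangles outside B′ unmatched.*

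*In particular, K does not collapse onto the horn B, and K minus a 4-face does not collapse onto ∂Δ.*

*Proof* Choose M with N − ρ ≥ m, and construct K and G as above. We apply Lemma 2.2 to the subcomplex with underlying space |G| ∪ B′. By Lemma 5.3, at least N triangles outside this subcomplex are critical or matched with one of its edges.

Such an edge is not in B′, because the faces of B′ are unmatched. It is not a chord, by (G2). By (G1), it is therefore one of the ρ edges of G at the origin. At least N − ρ triangles are thus critical. □

By (2), M = 25 suffices for m = 1.

**Corollary 5.5** *For every d ≥ 4, some subdivision of the d-simplex does not collapse onto one of its horns.*

*Proof* For d > 4, let σ be a (d−5)-simplex. The join K ∗ σ subdivides the d-simplex Δ ∗ σ, which has the horn (B ∗ σ) ∪ (Δ ∗ ∂σ). The faces outside this horn are exactly the joins τ ∗ σ, where τ is a face of K outside B. A collapse onto the horn would therefore give an acyclic matching of all faces of K outside B. □

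It remains to treat collapses onto a vertex. For this, we glue many copies of Δ along their horns, so that the edges in the horns become negligible.

**Theorem 5.6** *There is a collapsible 4-dimensional simplicial complex with a subdivision that is not collapsible.*

*Proof* Let C be the join of one vertex and four discrete sets of r points each. This is a 4-dimensional cone, so it is collapsible.

Define a simplicial map φ : C → Δ as follows. It sends the apex to the vertex of Δ common to all four facets of B, and it sends the four discrete sets to the other four vertices. Each of the r⁴ facets of C is mapped isomorphically onto Δ. Take K and G as above, with N > ρ. Then K pulls back to a subdivision K̃ of C. Let G̃ be its subcomplex over |G| ∪ B.

The preimage of Δ ∖ B is a disjoint union of r⁴ copies of Δ ∖ B. By Lemma 5.3,

dim H_c²(|K̃| ∖ |G̃|; φ\*V) ≥ r⁴N.

Suppose that K̃ is collapsible. By Lemma 2.2, at least r⁴N triangles outside G̃ are then matched with edges of G̃. By (G2), none of these edges lies over a chord. There are r⁴ρ edges over the edges of G at the origin, and every edge of K in B has at most r³ preimages. If K has f edges, (G1) gives

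r⁴N ≤ r⁴ρ + r³f.

This is false for r > f. □
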